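# The Price of Large Powers: Optimal Coresets for Euclidean $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets for $k$-clustering with $p$-th powers of distances grow exponentially in $p$. The constructions of Bachem, Lucic and Lattanzi pay $8^p$ for a single power and $16^{p_{max}}$ for a one-shot summary. Later work placed the correct base for Euclidean spaces between $2^{1/20}$ and $4$. What is the true growth rate? We determine it for every $k\le 2^{O(p)}$. For fixed accuracy and $k$ subexponential in $p$, the optimal size is $2^{p/2+o(p)}$, and yet no bound of the form $2^{p/2}\operatorname{poly}(k,p)$ holds. If $k$ is also superpolynomial in $p$, the optimal size is
$$2^{p/2}\exp\!\big((\gamma+o(1))\,p^{1/3}(\ln k)^{2/3}\big),$$
where $\gamma=2.9458\ldots$ is given by the first zero of the Airy function. We also identify the best base that can replace $8$ and $16$ if the size is to remain quadratic in $k$.

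## 1 Introduction

The power $p$ in a clustering objective controls how much distant points matter. The choices $p=1$ and $p=2$ give $k$-Median and $k$-Means, and large values approach $k$-Center. Since the right value is rarely known in advance, Bachem, Lucic and Lattanzi [2] introduced *one-shot coresets*, which preserve the cost of all solutions for all $p\in[1,p_{max}]$.

The range that such a summary can cover is limited by an exponential factor. Suppressing factors polynomial in the power, the dimension, $1/\varepsilon$ and $\log n$, the sizes in [2] are $8^pk^2$ for one power and $16^{p_{max}}k^2$ for the whole range. The dependence on $k$ and $\varepsilon$ has since been settled for each *constant* power [8], but the hidden constants depend on $p$. How small can a coreset be when $p$ is allowed to grow?

**Our contributions.** For Euclidean spaces and fixed $\varepsilon$, we

1. construct hard data sets and prove a matching sensitivity bound, both governed by one scalar recursion (Theorems 1 and 2),

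2. deduce the size stated in the abstract for subexponential $k$, and the exact exponent for $k=2^{\Theta(p)}$ (Theorems 3 and 4), and

3. show that the bases $8$ and $16$ in [2] can both be lowered to an explicitly defined constant $c_*\in(1.89,2]$, and no further (Theorem 5).

Our upper bounds concern the existence of small coresets. We make no claim about running time.

## 2 Background and Related Work

**$k$-clustering problem.** For a finite set $\mathcal X\subset\mathbb R^d$ with weights $w_x>0$ and a power $p\ge1$, let
$$\phi^p_{\mathcal X}(Q)=\sum_{x\in\mathcal X}w_x\,\mathrm d(x,Q)^p,\qquad \mathrm d(x,Q)=\min_{q\in Q}\|x-q\|.$$
A *query* $Q$ is a nonempty set of at most $k$ points of $\mathbb R^d$. Weights equal $1$ unless stated otherwise, and $n=|\mathcal X|$.

**Coresets.** A weighted set $\mathcal C\subset\mathbb R^d$ is an *$\varepsilon$-coreset* if $|\phi^p_{\mathcal C}(Q)-\phi^p_{\mathcal X}(Q)|\le\varepsilon\phi^p_{\mathcal X}(Q)$ for every query. It is a *one-shot* coreset if this holds for all $p\in[1,p_{max}]$. Let $N_\varepsilon(k,p)$ be the least $m$ such that every data set, in every dimension, has an $\varepsilon$-coreset of at most $m$ points. Throughout, $\varepsilon\in(0,\frac12]$. Our upper bounds use subsets of $\mathcal X$, while our lower bounds on $N_\varepsilon$ allow arbitrary points.

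**Sensitivity.** The sensitivity of $x$ is the supremum of $w_x\mathrm d(x,Q)^p/\phi^p_{\mathcal X}(Q)$ over queries of positive cost [12]. Let $S(k,p)$ be the supremum of the sum of the sensitivities over all weighted Euclidean data sets. Varadarajan and Xiao [15] showed that $S(k,p)\in\mathcal O(4^pk)$.

**Dependence on the power.** The closest earlier work is by Huang and Vishnoi [10]. They give coresets of size $\tilde{\mathcal O}(4^pk^2\varepsilon^{-4})$ and prove the lower bound $\Omega(k\min\{2^{p/20},d\})$ for $\varepsilon=0.01$. These are the best explicit bases that we know of. For constant $p$, a sequence of papers [5, 9, 8] established the optimal size $\tilde\Theta(\min\{k^{(2p+2)/(p+2)}\varepsilon^{-2},k\varepsilon^{-p-2}\})$. The number $\sqrt2$ is familiar as the threshold for farthest neighbor queries in high dimension [7, 1], which correspond to $k=1$ and $p=\infty$.

We borrow several ideas. Making one point dominate the cost is the basis of the lower bound in [10], and serving one cluster from afar is central to [9]. Directions orthogonal to the coreset are used in [5]. The appearance of the Airy function in a slow passage through a fold is classical for differential equations [11].

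**Tools.** We use three published results.

**Fact 1** ([6, 3]; see also [2, Appendix B]). *Let $s(\cdot)$ bound the sensitivities of a weighted set in $\mathbb R^d$ from above, with $\sum_x s(x)=S\ge2$. An importance sample proportional to $s(\cdot)$ of size $\mathcal O\big(S\varepsilon^{-2}(dk\log(2k)\log S+\log\frac1\delta)\big)$ is an $\varepsilon$-coreset with probability at least $1-\delta$.*

**Fact 2** ([14]). *For $n\ge2$ and $\theta\in(0,1)$, there is a map $f:\mathbb R^d\to\mathbb R^{d'}$ with $d'\in\mathcal O(\theta^{-2}\log n)$ such that $\|x-y\|\le\|f(x)-f(y)\|\le(1+\theta)\|x-y\|$ for all $x\in\mathcal X$ and $y\in\mathbb R^d$.*

**Fact 3** ([2, Lemma 5]). *There is a grid of $\mathcal O(1+\varepsilon^{-1}\log n\log p_{max})$ powers in $[1,p_{max}]$ with the following property. Any $\frac\varepsilon3$-coreset of an unweighted $n$-point set for all grid powers is a one-shot $\varepsilon$-coreset.*

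## 3 Coresets for Euclidean $k$-Clustering with Large Powers

Both of our bounds come from one geometric observation. Suppose that a set with variance $u$ lies within distance $r\le1$ of a center $q$, and that $\|x-q\|\ge1$. The mean of the set is within $\sqrt{r^2-u}$ of $q$. Hence the mean squared distance from $x$ to the set is at least $2F(r,u)$, where
$$F(r,u)=\frac{u+\big(1-\sqrt{r^2-u}\big)^2}{2}=\frac{1+r^2}{2}-\sqrt{r^2-u},\qquad 0\le u\le r^2\le1. \tag{1}$$
The function $F$ increases in $u$ and decreases in $r$. We apply it along a geometric sequence of radii.

**Definition 1** (Feasible depth). *Let $\kappa,\ell>0$ and $L=\lceil\ell\rceil$, and put $r_j=e^{-\kappa(\ell-j)}$ for $0\le j<L$. The depth $\ell$ is $\kappa$-feasible if there are $u_1,\dots,u_L\ge0$ with*
$$u_{j+1}\le r_j^2\quad(0\le j<L),\qquad F(r_j,u_{j+1})\le u_j\quad(1\le j<L).$$
*Let $\ell^*(\kappa)$ be the supremum of the $\kappa$-feasible depths. For $b>1$, define*
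$$G(b,p)=b^{\,\ell^*((\ln b)/p)}.$$

**Lemma 1.**

*(a) A depth $\ell$ is $\kappa$-feasible if and only if the recursion $u_L=0$, $u_j=F(r_j,u_{j+1})$ is defined down to $j=0$. In that case $u_0\ge u_1\ge\dots\ge u_L$.*

*(b) We have $\ell^*(\kappa)\ge1$ and $e^{\kappa\ell^*(\kappa)}\le e^\kappa+\sqrt2$, with equality in the latter if $e^\kappa\ge1.8$. In particular, $\ell^*(\kappa)\le1+0.9/\kappa$.*

*(c) The function $\ell^*(\kappa)$ is nonincreasing and $\kappa\ell^*(\kappa)$ is nondecreasing. Hence both are continuous, and $G$ is nondecreasing in both arguments.*

The proof is in Appendix A. In the rest of this section we show that $S(k,p)$ is about $G(k,p)$ and that $N_\varepsilon(k,p)$ is about $k\,G(k,p)$.

### 3.1 Construction of the hard data set

We look for a large set in which any one point can be made expensive. We arrange the points as the leaves of a tree. To single out a leaf $x$, we spend one center on each subtree hanging off the path to $x$, and place it at distance $1$ from $x$ in the direction of that subtree. A large subtree has to be served within a small radius, whereas a small subtree tolerates a larger one. Definition 1 describes when these requirements are compatible.

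---

**Algorithm 1** TREE INSTANCE

**Require:** $p$, an integer $b\ge3$, a $\kappa$-feasible depth $\ell\ge1$ for $\kappa=(\ln b)/p$

1. Compute $u_L,\dots,u_0$ by the recursion of Lemma 1(a).
2. Build a rooted tree of depth $L$. Nodes of depth below $L-1$ have $b$ children, and nodes of depth $L-1$ have $\lfloor b^{\ell-L+1}\rfloor$ children.
3. Assign orthonormal vectors $e_v$ to the non-root nodes, and set $z_{\mathrm{root}}=0$.
4. For each node $v$ of depth $j+1$ with parent $v'$, set $z_v=z_{v'}+\sqrt{u_j-u_{j+1}}\,e_v$.
5. **return** $\mathcal T=\{z_v: v\text{ is a leaf}\}$

---

We identify leaves with their positions. There are at least $b^\ell/2$ leaves, and a node of depth $j<L$ has at most $b^{\ell-j}=r_j^{-p}$ leaves below it.

**Lemma 2.** *For each leaf $x$, there is a nonempty set $Q_x$ of at most $Lb$ points in the span of the $e_v$, all at distance exactly $1$ from $x$, with the following property. If $y\ne x$ is a leaf whose last common ancestor with $x$ has depth $j$, then $\mathrm d(y,Q_x)\le r_j$.*

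*Proof.* Let $v$ be a child of the depth-$j$ ancestor of $x$ that is not on the path to $x$. Put $t_j=\sqrt{r_j^2-u_{j+1}}<1$. By orthogonality and (1),
$$\|z_v-x\|^2=u_j+(u_j-u_{j+1})=(1-t_j)^2.$$
The point $q_v=x+(z_v-x)/(1-t_j)$ is therefore at distance $1$ from $x$ and at distance $t_j$ from $z_v$.

For a leaf $y$ in the subtree of $v$, the vector $y-z_v$ has squared norm $u_{j+1}$ and involves only proper descendants of $v$. It is thus orthogonal to $q_v-z_v$, which gives $\|y-q_v\|^2=u_{j+1}+t_j^2=r_j^2$. Let $Q_x$ consist of all these points $q_v$. $\square$

### 3.2 Lower bound on the coreset size

**Theorem 1.** *Let $6p\le k\le(p/900)^{p/2}$ and $b=\lfloor k/(2p)\rfloor$. Then*
$$S(k,p)\ge\frac{G(b,p)}{2p+2}\qquad\text{and}\qquad N_{1/2}(k,p)\ge\frac{k\,G(b,p)}{2400\,p}.$$
*Data sets with at most $k\,G(b,p)$ points suffice for both bounds.*

The additional factor $k$ comes from replacing each leaf by a small simplex. A dimension count then handles coresets with points outside the data set.

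*Proof.* Run Algorithm 1 with a feasible $\ell\ge1$. We prove the bounds with $b^\ell$ in place of $G(b,p)$ and then take the supremum over $\ell$. The assumptions imply $p\ge900$ and $b\ge3$. Lemma 1(b) gives $L\le2+0.9p/\ln3\le p$, so $|Q_x|\le k/2$.

Under $Q_x$, the leaf $x$ costs $1$, and all other leaves together cost at most $\sum_{j<L}r_j^{-p}r_j^p=L$. Every leaf thus has sensitivity at least $1/(p+1)$. This proves the first bound.

For the second bound, list the leaves from left to right and keep every $(20L)$-th one, starting with the first. The resulting set $\mathcal T'$ has $M\ge b^\ell/(40p)$ points. Below the depth-$j$ ancestor of any $x\in\mathcal T'$, there are at most $r_j^{-p}/(20L)$ other points of $\mathcal T'$.

Put $\xi=12/p$. By Lemma 1(b), we have $1/r_0\le(1+\sqrt2)k^{1/p}\le\sqrt p/12$. Hence, for all $r\ge r_0$,
$$(r^2+\xi^2)^{p/2}\le r^p\exp\!\Big(\frac{p\xi^2}{2r^2}\Big)\le2r^p. \tag{2}$$
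With Lemma 2, this gives for every $x\in\mathcal T'$
$$\sum_{y\in\mathcal T'\setminus\{x\}}\big(\mathrm d(y,Q_x)^2+\xi^2\big)^{p/2}\le\frac1{10}. \tag{3}$$

Let $k'=\lfloor k/2\rfloor$. Take orthonormal vectors $f_{x,i}$, for $x\in\mathcal T'$ and $1\le i\le k'$, whose span $H$ is orthogonal to all $e_v$. Define
$$\mathcal X=\{x+\xi f_{x,i}:x\in\mathcal T',\ 1\le i\le k'\},$$
and give the ambient space $k'M$ further dimensions.

Suppose that $\mathcal C$ is a $\frac12$-coreset with at most $k'M/20$ points. Let $\Pi$ be the orthogonal projection onto $H\cap\mathcal C^\perp$. Then
$$\sum_{x,i}\|\Pi f_{x,i}\|^2=\dim(H\cap\mathcal C^\perp)\ge\tfrac{19}{20}k'M.$$
We may therefore fix an $x$ with $\sum_i(1-\|\Pi f_{x,i}\|^2)\le k'/20$. Call $i$ *good* if $\|\Pi f_{x,i}\|\ge\frac12$. At most $k'/15$ indices are not good.

For good $i$, let $v_i=\Pi f_{x,i}/\|\Pi f_{x,i}\|$, so that $\langle v_i,f_{x,i}\rangle\ge\frac12$. Let $v_0$ be a unit vector orthogonal to $\mathcal C$, to $H$ and to all $e_v$. Consider the queries
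$$Q=Q_x\cup\{x+v_0\},\qquad Q'=Q_x\cup\{x+v_i:i\text{ good}\}.$$
Each $z\in\mathcal C$ has squared distance $\|z-x\|^2+1$ from every added center. Hence $\phi^p_{\mathcal C}(Q)=\phi^p_{\mathcal C}(Q')$, and the coreset property gives $\phi^p_{\mathcal X}(Q)\le3\phi^p_{\mathcal X}(Q')$.

Each point $x+\xi f_{x,i}$ is at distance $\sqrt{1+\xi^2}$ from $Q$, so $\phi^p_{\mathcal X}(Q)\ge k'$. Under $Q'$, such a point costs at most $(1+\xi^2-\xi)^{p/2}\le e^{-3}$ if $i$ is good, and at most $2$ otherwise by (2). Adding the other points by (3), we obtain
$$\phi^p_{\mathcal X}(Q')\le k'\Big(e^{-3}+\frac2{15}+\frac1{10}\Big)<\frac{k'}3,$$
a contradiction. Thus $|\mathcal C|>k'M/20\ge kb^\ell/(2400p)$. $\square$

### 3.3 A matching upper bound

**Theorem 2.** *For all $k\in\mathbb N$ and $p\ge1$,*
$$S(k,p)\le112\,p^2\,G(32kp^2,p).$$
*Every data set has a weighted subset of size $k\,G(32kp^2,p)\operatorname{poly}(p,\log 2k,1/\varepsilon)$ that is an $\varepsilon$-coreset.*

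Earlier bounds compare every query with a single reference clustering. We instead use the queries that witness high sensitivity to split the data repeatedly. Each split loses a factor of about $k$ in mass, and the successive variances obey the constraints of Definition 1.

For each point $x$ of a weighted set $\mathcal X$, fix any query $Q_x$ with $D_x:=\mathrm d(x,Q_x)>0$. Put
$$\sigma_x=\frac{w_xD_x^p}{\phi^p_{\mathcal X}(Q_x)},\qquad S=\sum_x\sigma_x.$$
It suffices to bound $S$. Masses $\sigma(A)$, means and variances below are taken with respect to the numbers $\sigma_x$, which do not change when the space is rescaled. We first reduce to a single distance scale.

**Lemma 3.** *Let $S\ge8k$. After rescaling, there is a set $A_1\subseteq\mathcal X$ with a total order $\preceq$ such that $\sigma(A_1)\ge S/(28kp^2)$, the set $A_1$ lies in a ball of radius $(4/S)^{1/p}$, and every $x\in A_1$ satisfies*
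$$\mathrm d(x,Q_x)\ge1,\qquad\sum_{y\in A_1,\ y\preceq x}\sigma_y\,\mathrm d(y,Q_x)^p\le2. \tag{4}$$

*Proof.* Let $B$ be the cheapest of the queries $Q_x$. Define
$$R_x=D_x\big(\phi^p_{\mathcal X}(B)/\phi^p_{\mathcal X}(Q_x)\big)^{1/p}\le D_x,$$
and order the points by increasing $R_x$, breaking ties arbitrarily. Since $w_y=\sigma_y\phi^p_{\mathcal X}(B)/R_y^p$, we have
$$\sum_y\sigma_y\frac{\mathrm d(y,B)^p}{R_y^p}=1,\qquad\sum_y\sigma_y\frac{\mathrm d(y,Q_x)^p}{R_y^p}=\frac{D_x^p}{R_x^p}. \tag{5}$$

Let $\rho=(2/S)^{1/p}$ and $\theta=2^{-1/p}$. Then $\rho\le\theta$ and $1-\theta\ge1/(2p)$. By Markov's inequality and the first identity, the points with $\mathrm d(y,B)\le\rho R_y$ have mass at least $S/2$. Hence, for some $z\in B$, the set $A_0=\{y:\|y-z\|\le\rho R_y\}$ has mass at least $S/(2k)\ge4$.

Let $R$ be the least value for which $\{y\in A_0:R_y\le R\}$ has mass at least $2$. The points $x\in A_0$ with $R_x\ge R$ have mass at least $S/(4k)$. Fix such an $x$. By the second identity in (5), some $y\in A_0$ with $R_y\le R$ has $\mathrm d(y,Q_x)\le\theta D_xR/R_x$. The triangle inequality gives
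$$D_x\le\theta(R_x+R)+\theta D_xR/R_x.$$
Using $R_x\le D_x$, we get $1-\theta\le2R/R_x$. Using $R\le R_x$ instead, we get $(1-\theta)D_x\le2R_x$. Together, these show that $R\le D_x\le16p^2R$.

This range is covered by at most $1+p\log_2(16p^2)\le7p^2$ intervals of the form $[D,2^{1/p}D]$. Let $A_1$ be the heaviest of the corresponding classes, and rescale so that its $D$ equals $1$. Each $x\in A_1$ satisfies $\|x-z\|\le\rho D_x\le(4/S)^{1/p}$. Since $R_y\le R_x$ for $y\preceq x$, the second identity in (5) bounds the sum in (4) by $D_x^p\le2$. $\square$

The next lemma performs one split.

**Lemma 4.** *Let $A\subseteq A_1$ have mass $m>0$ and variance $u$. Let $0<\eta\le\frac18$ and $2/(\eta m)\le r^p\le1$. Then some $A'\subseteq A$ of mass at least $\eta m/k$ has variance $u'\le r^2$ with*
$$F(r,u')\le\frac{u}{1-4\eta}.$$

*Proof.* For each $x\in A$, start from the set $\{y\in A:y\preceq x\}$. Discard the points with $\mathrm d(y,Q_x)>r$, which have mass at most $\eta m$ by (4). Partition the rest by their closest center in $Q_x$, and discard the parts of mass below $\eta m/k$. In total, mass at most $2\eta m$ is discarded for each $x$.

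Summing over pairs in $A$, we have
$$\sum_{y\preceq x}\sigma_x\sigma_y\ge\frac{m^2}2,\qquad\sum_{y\preceq x}\sigma_x\sigma_y\|x-y\|^2=m^2u.$$
The surviving pairs have weight at least $(1-4\eta)m^2/2$. So there are a point $x$ and one of its surviving parts $A'$ such that the mean of $\|x-y\|^2$ over $y\in A'$ is at most $2u/(1-4\eta)$.

Let $\mu$ and $u'$ be the mean and variance of $A'$, and let $q\in Q_x$ be its center. Then $\|\mu-q\|^2+u'\le r^2$ and $\|x-q\|\ge1$, so $\|x-\mu\|\ge1-\sqrt{r^2-u'}\ge0$. The mean of $\|x-y\|^2$ equals $\|x-\mu\|^2+u'$, which is at least $2F(r,u')$. $\square$

*Proof of Theorem 2.* Put $\eta=1/(32p^2)$, $b=k/\eta$ and $\kappa=(\ln b)/p$. Suppose that $S>112p^2G(b,p)$. Choose $\ell\in(\ell^*(\kappa),\ell^*(\kappa)+1]$ with $S\ge112p^2b^\ell$. We show that $\ell$ is $\kappa$-feasible, which is a contradiction.

Lemma 1(b) gives $L\le p+3\le4p$. Let $\beta=1/(1-4\eta)\le1+1/(7p^2)$ and $\tilde r_j=\beta^{-L/2}r_j$. Since $\beta^{Lp/2}\le e^{2/7}<2$, we have $\tilde r_j^{\,p}\ge b^{j-\ell}/2$.

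The set $A_1$ of Lemma 3 has mass at least $4b^{\ell-1}/\eta$ and variance $\tilde u_1\le(4/S)^{2/p}\le\tilde r_0^2$. Suppose that $1\le j<L$ and that $A_j$ has mass at least $4b^{\ell-j}/\eta$ and variance $\tilde u_j$. Then Lemma 4 applies with $r=\tilde r_j$. It yields a set $A_{j+1}$ of mass at least $4b^{\ell-j-1}/\eta$ whose variance satisfies
$$\tilde u_{j+1}\le\tilde r_j^2,\qquad F(\tilde r_j,\tilde u_{j+1})\le\beta\tilde u_j.$$

Set $u_j=\beta^{L-j}\tilde u_j$. For $0\le j<L$,
$$r_j^2-u_{j+1}\ge\beta^{L-j-1}(\tilde r_j^2-\tilde u_{j+1})\ge\tilde r_j^2-\tilde u_{j+1}\ge0.$$
By the first expression in (1), it follows for $1\le j<L$ that
$$F(r_j,u_{j+1})\le\beta^{L-j-1}F(\tilde r_j,\tilde u_{j+1})\le u_j.$$
Thus $\ell$ is feasible, and the sensitivity bound is proved. The passage to coresets uses Facts 1 and 2 and is given in Appendix B. $\square$

## 4 Optimal Size of Fixed-Power and One-shot Coresets

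Theorems 1 and 2 evaluate $G$ at arguments that differ by a factor $\mathcal O(p^3)$. We now turn them into explicit growth rates.

### 4.1 Coreset size

Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and let $\gamma=2^{1/3}\zeta$.

**Theorem 3** (Subexponentially many clusters). *Fix $\varepsilon$, and let $p\to\infty$ with $\ln k=o(p)$. Then $N_\varepsilon(k,p)=2^{p/2+o(p)}$. If $k\ge p^2$, then*
$$N_\varepsilon(k,p)=2^{p/2}\exp\!\big(\Theta(p^{1/3}(\ln k)^{2/3})\big).$$
*If $\ln k/\ln p\to\infty$, then*
$$N_\varepsilon(k,p)=2^{p/2}\exp\!\big((\gamma+o(1))\,p^{1/3}(\ln k)^{2/3}\big).$$

The first statement closes the gap between the bases $2^{1/20}$ and $4$ in [10]. The second, with $k=p^2$, rules out every bound of the form $2^{p/2}\operatorname{poly}(k,p)$.

**Theorem 4** (Exponentially many clusters). *Fix $\varepsilon$, and let $p\to\infty$ with $(\ln k)/p\to\kappa\in(0,\infty)$. Then*
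$$S(k,p)=k^{\ell^*(\kappa)+o(1)}\qquad\text{and}\qquad N_\varepsilon(k,p)=k^{1+\ell^*(\kappa)+o(1)}.$$

For example, if $e^\kappa\ge1.8$, the optimal size is $k\,(k^{1/p}+\sqrt2)^{p+o(p)}$ by Lemma 1(b).

Finally, we consider bounds that are quadratic in $k$, as in [2]. Define
$$c_*=\sup_{\kappa>0}e^{\kappa(\ell^*(\kappa)-1)}.$$
Appendix D proves that $1.89<c_*\le2$. Numerical evaluation suggests $c_*\approx1.896$.

**Theorem 5** (Optimal base). *Every Euclidean data set of $n\ge2$ points has weighted subsets of sizes*
$$c_*^{\,p}\,k^2\operatorname{poly}(p,\log2k,1/\varepsilon)\qquad\text{and}\qquad c_*^{\,p_{max}}k^2\operatorname{poly}(p_{max},\log n,1/\varepsilon)$$
*that are an $\varepsilon$-coreset for the power $p$ and a one-shot $\varepsilon$-coreset, respectively. Both statements fail for every base $c<c_*$, even for $\varepsilon=\frac14$ and with an additional factor $\operatorname{poly}(d,\log n)$.*

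### 4.2 Analysis

The main step is to understand $\ell^*(\kappa)$ for small $\kappa$. The map $F(r,\cdot)$ has a fixed point exactly when $r\ge1/\sqrt2$. From the leaves to the root, the radius slowly decreases through this threshold, and the recursion survives for some time after the fixed point has disappeared. This delay produces the second-order term in Theorem 3.

**Lemma 5.** *As $\kappa\to0$,*
$$\kappa\ell^*(\kappa)=\tfrac12\ln2+(\gamma+o(1))\kappa^{2/3}.$$

*Proof.* We index the recursion of Lemma 1(a) from the leaves. For $i=L-1-j$, let $\rho_i=r_j$ and $y_i=\sqrt{r_j^2-u_{j+1}}-\frac12$. Then $\rho_i=\rho_0e^{-\kappa i}$ with $\rho_0\in[e^{-\kappa},1)$, and $y_0=\rho_0-\frac12$. By (1),
$$y_{i+1}+y_{i+1}^2=y_i+g_i,\qquad g_i=\rho_i^2\big(e^{-2\kappa}-\tfrac12\big)-\tfrac14, \tag{6}$$
where $y_{i+1}$ is the root that is at least $-\frac12$. Continue (6) for as long as this root exists, and let $I$ be the last index reached. The depth $\ell$ is feasible if and only if $L-1\le I$, that is, if and only if $\kappa\ell\le-\ln\rho_I$.

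Put $\omega=(\kappa/2)^{1/3}$, and define $\tau_i$ by $g_i=(e^{-4\omega^2\tau_i}-1)/4$. Then $\tau_{i+1}=\tau_i+\omega$, we have $\tau_0\to-\infty$, and
$$-\ln\rho_i=\tfrac12\ln2+2^{1/3}\kappa^{2/3}\tau_i+\mathcal O(\kappa).$$
It therefore suffices to prove that $\tau_I\to\zeta$ along every sequence of pairs $(\kappa,\rho_0)$ with $\kappa\to0$.

*Before the threshold.* We claim that $0\le y_i\le2\sqrt{g_i}$ as long as $\tau_i\le-2$. For small $\kappa$, this holds at $i=0$, since $y_0\to\frac12$ and $g_0\to\frac14$.

Suppose that it holds at $i$ and that $\tau_{i+1}\le-2$. Write $g=g_{i+1}$. Then $2\omega^2\le g\le1$, so $\kappa\le g^{3/2}\le g$. Also $g\le g_i\le g+\kappa$. Hence
$$0\le y_i+g_i\le2\sqrt g+\frac{\kappa}{\sqrt g}+g+\kappa\le2\sqrt g+(2\sqrt g)^2,$$
and (6) gives the claim at $i+1$.

*Near the threshold.* Fix $T\ge3$ and put $Y_i=y_i/\omega$. At the first index with $\tau_i\ge-T$, the claim gives $0\le Y_i\le2\sqrt T+o(1)$. Pass to a subsequence on which this value converges to some $c\ge0$. For bounded $\tau_i$ and $Y_i$, solving (6) gives
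$$Y_{i+1}=Y_i+\omega(-\tau_i-Y_i^2)+\mathcal O(\omega^2).$$
This is Euler's method, with local error $\mathcal O(\omega^2)$, for $Y'=-\tau-Y^2$ with $Y(-T)=c$. The solution is $Y=\psi'/\psi$, where
$$\psi''=-\tau\psi,\qquad\psi(-T)=1,\qquad\psi'(-T)=c.$$
Let $z$ be the first zero of $\psi$ after $-T$. We have $z>0$, because $\psi$ is convex and nondecreasing on $[-T,0]$. By the convergence of Euler's method, $Y_i-Y(\tau_i)\to0$ uniformly on compact subsets of $[-T,z)$. In particular, $\liminf\tau_I\ge z$.

*Termination.* As $\tau\uparrow z$, we have $Y(\tau)\to-\infty$. So for any $W>0$ and small $\kappa$, there is an index $i$ with $0<\tau_i<z$ and $y_i\le-W\omega$. From this index on, $g_i\le0$, and (6) gives
$$|y_{i+1}|-|y_i|\ge y_{i+1}^2\ge|y_i|\,|y_{i+1}|.$$
Thus $1/|y_i|$ drops by at least $1$ in every step, and at most $1/(W\omega)$ steps remain. This shows $\tau_I\le z+1/W$. Since $W$ is arbitrary, $\tau_I\to z$ on the subsequence.

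*The limit.* The function $\psi$ is a multiple of $\mathrm{Ai}(-\tau)+\theta\,\mathrm{Bi}(-\tau)$, where $\mathrm{Bi}$ is the second Airy function and
$$|\theta|=\frac{|\mathrm{Ai}'(T)+c\,\mathrm{Ai}(T)|}{\mathrm{Bi}'(T)+c\,\mathrm{Bi}(T)}\le\frac{|\mathrm{Ai}'(T)|}{\mathrm{Bi}'(T)}+\frac{\mathrm{Ai}(T)}{\mathrm{Bi}(T)}.$$
The right-hand side does not depend on $c$ and tends to $0$ as $T\to\infty$. The function $\mathrm{Ai}(-\tau)$ is positive on $[0,\zeta)$ and changes sign at $\zeta$. Hence $z\to\zeta$ as $T\to\infty$, uniformly in $c\ge0$. Since $T$ is arbitrary, every limit point of $\tau_I$ equals $\zeta$. $\square$

Theorem 1 requires $k\ge6p$. Smaller values are covered by the following lemma, which is proved in Appendix C. It also shows that the total sensitivity has no second-order term when $k=1$.

**Lemma 6.** *For $p\ge2$, we have $S(1,p)=2^{p/2}$ and $N_{1/2}(1,p)\ge\lfloor2^{p/2}/5\rfloor/p$.*

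*Proof of Theorem 3.* For $b\ge3$ with $\ln b=o(p)$, Lemma 5 gives
$$\ln G(b,p)=\tfrac p2\ln2+(\gamma+o(1))\,p^{1/3}(\ln b)^{2/3}.$$
Theorem 2 yields $N_\varepsilon(k,p)\le2^{p/2+o(p)}$. Lemma 6 yields the converse, since $N_\varepsilon(k,p)\ge N_{1/2}(1,p)$.

For $k\ge p^2$ and large $p$, Theorem 1 applies as well. Both $\ln\lfloor k/(2p)\rfloor$ and $\ln(32kp^2)$ are $\Theta(\ln k)$, and both are $(1+o(1))\ln k$ if $\ln k/\ln p\to\infty$. The factors outside $G$ change $\ln N_\varepsilon$ by $\mathcal O(\ln k)=o(p^{1/3}(\ln k)^{2/3})$. $\square$

*Proof of Theorem 4.* For large $p$, Theorems 1 and 2 both apply. In each, the first argument $b$ of $G$ satisfies $(\ln b)/p\to\kappa$. The claim follows from the continuity of $\ell^*$. $\square$

*Proof of Theorem 5.* By definition, $G(b,p)\le b\,c_*^{\,p}$. The bound for a fixed power thus follows from Theorem 2.

For the one-shot bound, we may assume $k\le n$. Apply Fact 2 with $\theta=\varepsilon/(10p_{max})$. This changes the cost of every weighted subset, for every power in the range, by a factor of at most $e^{\varepsilon/10}$. In the image, add up the sensitivities over the grid of Fact 3 for accuracy $\varepsilon/4$. By Theorem 2, their total is at most $c_*^{\,p_{max}}k\operatorname{poly}(p_{max},\log n,1/\varepsilon)$. Fact 1, a union bound over the grid and Fact 3 give a one-shot $\frac\varepsilon4$-coreset of the image with the claimed size. Its preimage is a one-shot $\varepsilon$-coreset of $\mathcal X$.

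Now let $c<c_*$. Choose $\kappa$ with $c':=e^{\kappa(\ell^*(\kappa)-1)}>c$, and let $k=\lceil e^{\kappa p}\rceil$. Theorem 1 gives data sets with $\ln n\in\mathcal O(p)$ whose $\frac12$-coresets need $(c')^{p}k^2e^{-o(p)}$ points. Fact 2 with $\theta=1/(10p)$ maps them to dimension $d\in\mathcal O(p^3)$. A weighted subset that is a $\frac14$-coreset of the image pulls back to a $\frac12$-coreset, so it obeys the same lower bound. For large $p$, this exceeds $c^pk^2\operatorname{poly}(p,d,\log 2k,\log n)$. Taking $p_{max}=p$ gives the claim for one-shot coresets. $\square$

## 5 Conclusion

We have determined how Euclidean coresets grow with the power $p$ for all $k\le2^{O(p)}$. The optimal base is $\sqrt2$ when $k$ is subexponential in $p$, with an unavoidable stretched-exponential correction once $k\ge p^2$. For bounds that are quadratic in $k$, including one-shot bounds, the optimal base is $c_*$. Our results leave open the exact second-order term when $k\ge2$ is at most polynomial in $p$, and the best joint dependence on $p$ and $\varepsilon$. We also do not know whether these sizes can be attained with the near-linear running time of [2].

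## A Proof of Lemma 1

*Proof.* (a) Since $F$ increases in $u$, the recursion stays below any witness of feasibility and is therefore defined. Conversely, if the recursion is defined, it is itself a witness. We have $u_{L-1}\ge0=u_L$, and inductively
$$u_j=F(r_j,u_{j+1})\ge F(r_{j+1},u_{j+2})=u_{j+1}.$$

(b) Every $\ell\le1$ is feasible with $u_1=0$. If $\ell>1$ is feasible, then
$$r_0^2\ge u_1\ge F(r_1,0)=(1-e^\kappa r_0)^2/2.$$
Since $r_0=e^{-\kappa\ell}$, this gives $e^{\kappa\ell}\le e^\kappa+\sqrt2$. For $\ell\le2$, this condition is also sufficient, with $u_2=0$ and $u_1=F(r_1,0)$. If $e^\kappa\ge1.8$, then $e^\kappa+\sqrt2\le e^{2\kappa}$, so equality is attained. The last claim follows from $\ln(1+\sqrt2)<0.9$.

(c) Let $\ell$ be $\kappa$-feasible, and suppose that $\ell'\le\ell$ and $\kappa'\ell'\le\kappa\ell$. For $j<\ell'$,
$$r'_j=e^{-\kappa'\ell'(1-j/\ell')}\ge e^{-\kappa\ell(1-j/\ell)}=r_j.$$
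Since $F$ decreases in $r$, the truncated witness shows that $\ell'$ is $\kappa'$-feasible. Both monotonicity claims follow. Together they give
$$(\kappa/\kappa')\,\ell^*(\kappa)\le\ell^*(\kappa')\le\ell^*(\kappa)\qquad\text{for }\kappa\le\kappa',$$
and hence continuity. Finally, $\ln G(b,p)=\ell^*(\kappa)\ln b=p\,\kappa\ell^*(\kappa)$ for $\kappa=(\ln b)/p$, which gives the monotonicity of $G$. $\square$

## B Proof of the Coreset Bound in Theorem 2

*Proof.* We use the iterative size reduction of [4]. Let $U=112p^2G(32kp^2,p)$. By Lemma 1(b), $\log U\in\mathcal O(p+\log k)$.

Consider a weighted set of $n\ge3$ points and an accuracy $\varepsilon'\le\frac12$. Apply Fact 2 with $\theta=\varepsilon'/(10p)$, and then apply Fact 1 to the image with accuracy $\varepsilon'/4$. The preimage of the sample preserves all costs up to a factor $(1\pm\varepsilon'/4)e^{\pm\varepsilon'/10}$, so it is an $\varepsilon'$-coreset. Its size is at most $\Lambda\,\varepsilon'^{-4}\ln n$, where $\Lambda\in\mathcal O(p^2kU\log(2k)\log U)$.

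Repeat this step with $\varepsilon'=\varepsilon/(8\ln n)$, where $n$ is the current size, for as long as $n\ge3$ and $8^4\Lambda\varepsilon^{-4}\ln^5n\le\sqrt n$. Each step at least halves $\ln n$, so the accuracies sum to at most $\varepsilon/4$.

When the process stops, $\ln n\in\mathcal O(\log(\Lambda/\varepsilon))$. One more step with $\varepsilon'=\varepsilon/4$, if needed, leaves $\mathcal O(\Lambda\varepsilon^{-4}\log(\Lambda/\varepsilon))$ points. Overall, costs change by a factor between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. $\square$

## C Proof of Lemma 6

*Proof.* First let $p=2$, and let the weighted set have mean $\mu$ and variance $u$. The case $u=0$ is trivial. Otherwise, the Cauchy–Schwarz inequality gives
$$\|x-q\|^2\le\big(1+\|x-\mu\|^2/u\big)\big(u+\|\mu-q\|^2\big).$$
The last factor is the mean cost of $q$. Hence the sensitivities sum to at most $2$, for every choice of weights.

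For $p>2$, we change the weights in the spirit of Lewis [13]. With the notation of Section 3.3, put $w'_y=\sigma_y^{1-2/p}w_y^{2/p}$. By definition and by Hölder's inequality,
$$w'_xD_x^2=\sigma_x\,\phi^p_{\mathcal X}(Q_x)^{2/p},\qquad\sum_yw'_y\,\mathrm d(y,Q_x)^2\le S^{1-2/p}\phi^p_{\mathcal X}(Q_x)^{2/p}.$$
The case $p=2$ for the weights $w'$ thus gives $S^{2/p}\le2$.

Conversely, let $\mathcal X=\{e_1,\dots,e_M\}\subset\mathbb R^{2M}$. The queries $\{-e_i\}$ show that the total sensitivity is at least $M2^p/(2^p+(M-1)2^{p/2})$. This tends to $2^{p/2}$ as $M\to\infty$.

For the coreset bound, take $M=\lfloor2^{p/2}/5\rfloor$ and suppose that $|\mathcal C|<M/p$. Let $\Pi$ project onto $\operatorname{span}(\mathcal X)\cap\mathcal C^\perp$. By the dimension count in the proof of Theorem 1, some $i$ has $\|\Pi e_i\|\ge\|\Pi e_i\|^2\ge1-1/p$. Let $v=\Pi e_i/\|\Pi e_i\|$, and let $v_0$ be a unit vector orthogonal to $\mathcal X$ and $\mathcal C$. The queries $\{-v\}$ and $\{v_0\}$ have the same cost on $\mathcal C$, while
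$$\phi^p_{\mathcal X}(\{-v\})\ge(4-2/p)^{p/2}\ge\tfrac34\,2^p,\qquad\phi^p_{\mathcal X}(\{v_0\})=M2^{p/2}\le\tfrac15\,2^p.$$
The ratio exceeds $3$, so $\mathcal C$ is not a $\frac12$-coreset. $\square$

## D Proof of the Bounds on $c_*$

*Proof.* The constant $c_*$ is the supremum of $1/r_1$ over all feasible pairs $(\kappa,\ell)$ with $\ell>1$. Write $K=e^\kappa$, so that $r_j=r_1K^{j-1}$.

For the lower bound, take $K=4/3$ and $r_1=0.529$. Then $L=4$, and $(u_1,u_2,u_3,u_4)=(0.156,\,0.045,\,0.0018,\,0)$ satisfies Definition 1. Hence $c_*\ge1/0.529>1.89$.

For the upper bound, suppose that a feasible pair has $r_1\le\frac12$. Then $r_j\le K^{j-1}/2$ and $u_1\le r_0^2\le1/(4K^2)$. We repeatedly use $u_j\ge F(r_j,u_{j+1})$, which holds whenever $j\ge1$ and $r_j<1$, together with the monotonicity of $F$. Each row below uses the conclusion of the previous one.

| Bounds on radii | Bounds on variances | Conclusion |
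|---|---|---|
| $r_1\le0.5$ | $u_1\ge0.125$ | $K\le\sqrt2$ |
| $r_2\le0.708$ | $u_2\ge0.042$, $u_1\ge0.168$ | $K\le1.22$ |
| $r_2\le0.61$, $r_3\le0.745$ | $u_3\ge0.032$, $u_2\ge0.102$, $u_1\ge0.24$ | $K\le1.021$ |
| $r_2,r_3,r_4\le0.54$ | $u_4\ge0.105$, $u_3\ge0.21$, $u_2\ge0.35$ | $u_2>r_1^2$ |

The last conclusion contradicts Definition 1. Hence $c_*\le2$. $\square$
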